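# Uncomputability of the Sample Distortion Function for i.i.d. Gaussian Mixture Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample distortion (SD) function of an independent and identically distributed (i.i.d.) source is the least mean squared error attainable from linear measurements at a given sampling ratio, over all matrices, decoders and block lengths. It was proposed as the compressed sensing counterpart of the rate distortion function. We prove that it cannot be computed. Fix any rational sampling ratio in $(0,1)$. No algorithm takes a finite mixture of scalar Gaussians with rational parameters, together with a rational accuracy, and returns the SD function to that accuracy. It follows that no formula an algorithm can evaluate equals the SD function of all such mixtures, and that no algorithmically generated family of lower bounds is always tight. The block length needed to approach the optimum also has no computable bound. The proof expands the distortion around the Gaussian source, uniformly in the matrix and the dimension. A suitable source then makes the optimal matrix solve an instance of the undecidable problem behind the refutation of the Aldous–Lyons conjecture. The hard sources are asymmetric and close to Gaussian, and both their number of components and the required accuracy depend on the instance.

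## I. Introduction

Most of the theory of compressed sensing (CS) takes the sensing matrix to be random. For an i.i.d. source and a Gaussian matrix, the error of the optimal decoder is given, under mild conditions, by a scalar variational formula [3], [4]. Much less is known when the matrix may be tailored to the source.

Davies and Guo [2] and Guo and Davies [1] formalized this problem as the sample distortion (SD) function, modelled on Shannon's rate distortion function. They derived an entropy based and a model based lower bound. They proved convexity and used it to improve Gaussian matrices by zeroing some of their columns. They also showed how the SD functions of the wavelet bands determine a sample allocation for images. Their lower bounds do not meet their constructions, and the SD function itself was left undetermined.

There are reasons to expect a simple answer. Wu and Verdú [5] showed that Gaussian matrices attain the optimal phase transition for discrete-continuous mixtures, while noting that no general formula was known for the distortion of the best linear encoder. Chang, Weiss and Freeman [6] gave evidence that random projections are close to the most informative ones for white sparse signals. For linear lossy compression of a Bernoulli source over the binary field, Wu [7] recently proved that time sharing is exactly optimal. The rate distortion function of a finite source has a single-letter formula and an algorithm [8].

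On the other hand, some limits in information theory are beyond any algorithm. This is known for channels with memory [9] and for network coding [10], and recent preprints establish it for quantum capacity [11] and for Gaussian networks [12]. Those problems involve memory, several terminals or quantum channels. The SD problem has one scalar memoryless source, one encoder and one decoder.

### Main Contributions

We prove that no algorithm approximates the SD function of finite Gaussian mixtures to a requested accuracy, at any fixed rational sampling ratio in $(0,1)$. The gap between lower bounds and constructions therefore cannot be closed, for this class of sources, by any effective method.

The undecidable problem we start from is due to Bowen, Chapman, Lubotzky and Vidick [13], [14], whose work builds on $\mathsf{MIP}^*=\mathsf{RE}$ [15]. It concerns local tests on finite labelled graphs. The difficulty is that an i.i.d. source has no labels and no graph, and the encoder is an arbitrary real matrix. All of the combinatorial structure has to be induced by the shape of one density on the line.

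We do this in three steps. First, we show that near the Gaussian source the gain over linear decoding is a polynomial function of the entries of the projection defined by the encoder. The error is uniform in the dimension. Hermite expansions around the Gaussian were used for other problems by Abbe and Zheng [16], and our use of transport inequalities is in the spirit of Polyanskiy and Wu [19]. Second, we encode a local test as a packing problem for Gram matrices. Third, we construct a polynomial with nonnegative coefficients, as the expansion requires, that makes the encoder solve this packing problem.

The theorem rules out a method that works for all mixtures. It makes no claim about a particular family, such as the two-state and generalized Gaussian models of [1], or about approximation to a fixed accuracy.

Section II states the main theorem and the expansion. Section III gives the reduction, Section IV draws the consequences, and Section V concludes. Two technical proofs are in the appendices.

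## II. Sample Distortion Framework

### A. SD Function Definition

Let $\mathbf x\in\mathbb R^n$ have i.i.d. components with density $p$ and variance $\sigma^2$. An encoder is a matrix $\Phi\in\mathbb R^{m\times n}$, and a decoder is a map $\Delta:\mathbb R^m\to\mathbb R^n$. Their distortion is $n^{-1}\mathbb E\|\mathbf x-\Delta(\Phi\mathbf x)\|^2$.

**Definition 1.** Let $D_{p,n}(\delta)$ be the infimum of the distortion over encoders with $m\le\delta n$ and Lipschitz decoders. The SD function is $D_p(\delta)=\inf_n D_{p,n}(\delta)$.

Lipschitz maps are dense in $L^2$, so measurable decoders give the same value.

A *rational mixture* is a density $p=\sum_{j}\pi_j\mathcal N(m_j,s^2)$ with finitely many components, where all $\pi_j$, all $m_j$ and $s>0$ are rational. We measure its distance from the standard Gaussian by the relative Fisher information

$$J_p=\int r_p^2\,p,\qquad r_p(x)=x+p'(x)/p(x).$$

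**Theorem 1.** *Fix a rational $\delta\in(0,1)$. There is an algorithm that takes a Turing machine $\mathcal M$ and a rational $\xi_0>0$, and outputs a rational mixture $p$ with $J_p\le\xi_0$ and rationals $D_-<D_+$, such that:*

1. *If $\mathcal M$ halts, then for some $n$, an encoder with $\delta n$ orthonormal rows and a 2-Lipschitz decoder have distortion at most $D_-$.*
2. *If $\mathcal M$ does not halt, then for every $n$, every encoder with $m\le\delta n$ and every measurable decoder have distortion at least $D_+$.*

The proof is completed in Section III-D.

### B. SD Function Near the Gaussian Source

Let $P$ be the orthogonal projection onto the row space of $\Phi$, and let $Q=I-P$. Observing $\Phi\mathbf x$ is equivalent to observing $P\mathbf x$. The error of the conditional mean lies in the range of $Q$, so by orthogonality the least distortion for this encoder is

$$\sigma^2\Big(1-\frac{\operatorname{tr}P}{n}\Big)-G_p(P),\qquad G_p(P)=\frac1n\,\mathbb E\big\|Q\big(\mathbb E[\mathbf x\mid P\mathbf x]-\mathbb E\mathbf x\big)\big\|^2. \tag{1}$$

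Thus $G_p(P)$ is the gain over the best affine decoder.

For a polynomial $V$ with $V(0)=0$ and any symmetric matrix $P$, put

$$\mathcal E_V(P)=\sum_{i,j}(I-P)_{ij}V(P_{ij})=\sum_i(1-P_{ii})V(P_{ii})-\sum_{i\ne j}P_{ij}V(P_{ij}). \tag{2}$$

**Theorem 2.** *Let $V$ be a polynomial with nonnegative algebraic coefficients and $V(0)=0$, and let $\xi\in(0,1]$ be rational. One can compute a rational mixture $p$ with $J_p\le\xi$ and a rational $\epsilon>0$ such that, for every $n$ and every orthogonal projection $P$ of order $n$,*

$$\Big|\sqrt{G_p(P)}-\epsilon\sqrt{\mathcal E_V(P)/n}\Big|\le\epsilon\xi. \tag{3}$$

*Moreover, some 2-Lipschitz function of $P\mathbf x$ has distortion within $\epsilon^2\xi^2$ of (1).*

The proof is given in Appendix A. It also shows that $\mathcal E_V(P)\ge0$ for projections.

### C. Lifting to a Projection

It will be easier to construct matrices with $0\preceq P_0\preceq I$ than projections. The next lemma shows that this loses nothing.

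**Lemma 1.** *Suppose that $t^2$ divides $V(t)$ and that $0\preceq P_0\preceq I$ has order $n_0$. There are orthogonal projections $P_N$ of order $n_0N$ with $\operatorname{tr}P_N/N\to\operatorname{tr}P_0$ and $\mathcal E_V(P_N)/N\to\mathcal E_V(P_0)$.*

*Proof.* Write $P_0=\sum_j\lambda_j\mathbf u_j\mathbf u_j^T$ with orthonormal $\mathbf u_j$. Choose projections $\Pi_j$ of order $N$ whose entries differ from those of $\lambda_jI$ by $o(1)$ uniformly. By concentration on the sphere, a uniformly random projection of rank $\lfloor\lambda_jN\rfloor$ has this property with probability tending to one.

Then $P_N=\sum_j\mathbf u_j\mathbf u_j^T\otimes\Pi_j$ is a projection, and its entries differ from those of $P_0\otimes I$ by $o(1)$ uniformly. The $N$ copies of $P_0$ contribute $N(\mathcal E_V(P_0)+o(1))$ to (2). The remaining entries are $o(1)$ and their squares sum to at most $n_0N$. Since $tV(t)=O(|t|^3)$, they contribute $o(N)$. ∎

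The case $V(t)=t^2$ already shows that structure can help. Take $\delta=1/2$. A Gaussian matrix applied at ratio $d$ to a fraction $\delta/d$ of the coordinates, with the others zeroed, has $\mathcal E_V/n\to\delta d(1-d)\le1/8$. The encoder that measures $x_1-x_2,\ x_3-x_4,\dots$ has $\mathcal E_V/n=1/4$. By Theorem 2, there are sources for which pairwise differences have almost twice the gain of any Gaussian encoder with zeroing. The advantage comes from the negative off-diagonal entries of $P$, and the reduction exploits the same effect.

## III. Sample Distortion Function for a Subgroup Test

### A. Subgroup Tests and Atlases

Let $F$ be the free group on a finite set $S$, with identity $e$. A *challenge* is a finite set $W\subset F$ together with a collection of accepted subsets of $W$. A *subgroup test* is a rational probability distribution on finitely many challenges.

Suppose $F$ acts on a nonempty finite set $\Omega$. A point $x$ passes a challenge if $\{w\in W:wx=x\}$ is accepted. The *value* of the action is the probability that a uniform point passes a random challenge.

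**Theorem 3** ([13, Theorems 7.3 and 7.4], [14, Theorem 1.1]). *There is an algorithm that maps a Turing machine $\mathcal M$ to a subgroup test and a rational $\gamma\in(0,1)$ with the following property. If $\mathcal M$ halts, some finite action has value $1$. Otherwise every finite action has value at most $1-\gamma$.*

Call a point *good* if it passes every challenge of positive probability. We add a new generator $s_0$ to $S$ and also require a good point to satisfy $s_0x\ne x$. If $\mathcal M$ halts, there is still an action in which all points are good: take two copies of a perfect action and let $s_0$ exchange them. If $\mathcal M$ does not halt, at most a fraction $1-\gamma$ of the points of any finite action are good.

Let $B$ be a ball about $e$ in $F$ that contains $S$ and all words in the challenges, and put $\ell=|B|\ge3$. A *pattern* is a partition of $B$ with two properties:

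- A point fixed by exactly those words of $B$ that lie in the block of $e$ is good.
- If $u,u'$ share a block, $s\in S\cup S^{-1}$ and $su,su'\in B$, then $su,su'$ share a block.

Every pattern has at least two blocks, because of $s_0$. A *type* is a pattern together with a colour in $\{1,\dots,\ell^2\}$. A *chart* on a set $\Omega$ is a type together with a map $c:B\to\Omega$ whose fibres are the blocks of its pattern.

Two charts $c,c'$ are *compatible* if their images are disjoint, or if all of the following hold:

- Their types differ.
- $c(e)\ne c'(e)$.
- $c(u)=c'(u')$ implies $c(su)=c'(su')$ whenever $s\in S\cup S^{-1}$ and $su,su'\in B$.

An *atlas* is a family of pairwise compatible charts.

**Lemma 2.** *If $\mathcal M$ halts, some nonempty finite $\Omega$ has an atlas of $|\Omega|$ charts in which each point lies in at most $\ell$ images. Otherwise every atlas on a finite $\Omega$ has at most $(1-\gamma)|\Omega|$ charts.*

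*Proof.* Given an action in which all points are good, take $c_x(w)=wx$ for $x\in\Omega$. Each point lies in at most $\ell$ images, so each image meets fewer than $\ell^2$ others. A greedy colouring gives different colours to charts that meet, and produces an atlas.

Conversely, take an atlas. For $s\in S$, map $c(u)$ to $c(su)$ for every chart $c$ and every $u$ with $u,su\in B$. The conditions for $s$ make this partial map well defined, and those for $s^{-1}$ make it injective. Extend it to a permutation of $\Omega$. In the resulting action, induction on word length gives $wc(e)=c(w)$ for all $w\in B$. The points $c(e)$ are therefore good, and they are distinct. ∎

### B. Gram Matrices

The *overlap* of two charts is the triple $o=(a,a',\pi)$, where $a,a'$ are their types and $\pi$ is the partial matching between blocks that have the same image. Compatibility depends only on $o$, and we call $o$ *legal* when it holds.

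We give each block $l$ of each type $a$ a weight $\beta_{a,l}$, and put

$$f(o)=\sum_{(l,l')\in\pi}\beta_{a,l}\beta_{a',l'}.$$

**Lemma 3.** *One can compute pairwise distinct rational weights $\beta_{a,l}>(2\ell)^{-1/2}$, with $\sum_l\beta_{a,l}^2=1$ for each $a$, such that:*

- *(W1) $f(o)\ne f(o')$ whenever $o$ is legal and $o'$ is not.*
- *(W2) If the squares of a multiset of at most $2\ell+1$ weights sum to $1$, then it consists of the weights of one type, each taken once.*

*Proof.* The vectors $\beta_a$ range over a product of spheres of positive dimension. This is a connected analytic manifold with dense rational points, and the lower bound defines a nonempty open subset of it. Each remaining requirement says that a polynomial does not vanish. It suffices to show that none of these finitely many polynomials vanishes identically, since a search then finds the weights. This is clear for distinctness.

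For (W1), an illegal overlap has a nonempty matching, which settles the case where the matching of $o$ is empty. Otherwise $a\ne a'$, and $f(o)$ is a nonzero bilinear form in $\beta_a$ and $\beta_{a'}$. If $f(o')\equiv f(o)$, changing the sign of $\beta_a$ or of $\beta_{a'}$ shows that $o'$ involves the same two types. Bilinear forms that agree on spheres are equal. Hence $o'=o$ up to the order of the charts, and $o'$ is legal.

For (W2), suppose $\sum n_{a,l}\beta_{a,l}^2\equiv1$ with nonnegative integers $n_{a,l}$. Evaluating at coordinate vectors shows that $n_{a,l}$ does not depend on $l$, and that these constants sum to $1$. ∎

Fix such weights, and note that $0\le f(o)\le1$. Choose a rational $\omega\in(0,1]$ such that the squares of any multiset of at most $2\ell+1$ weights have a sum that either equals $1$ or differs from $1$ by at least $\omega$.

For a parameter $\theta$ with $0<\theta\le1/(8\ell)$, define the set of allowed entries

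$$\mathcal T=\{0,1\}\cup\{\sqrt\theta\,\beta_{a,l}\}\cup\{\theta f(o):o\text{ legal}\}.$$

We have $\theta f(o)\le\theta$ and $2\theta<\sqrt\theta\,\beta_{a,l}<1/2$. Let $\zeta\le\theta$ be the least distance between distinct elements of $\mathcal T\cup\{\theta\}\cup\{\theta f(o):\text{all }o\}$. We take an integer $k$ and reals $\kappa,\tau$ with

$$k>\frac1\zeta,\qquad k+\frac14\le\kappa\le k+\frac34,\qquad 0<\tau\le\frac1{8k},\qquad\sqrt\tau\le\frac{\omega\zeta}{20\ell}. \tag{4}$$

Put $A=16/(\omega\theta)$. Define a reward $\rho$ on $\mathcal T$ by

$$\rho(1)=A,\qquad \rho(\sqrt\theta\,\beta_{a,l})=\frac{\beta_{a,l}^2}{2k\omega},\qquad\rho=0\text{ otherwise},$$

and two nonpositive diagonal scores by

$$b(1)=-A(k-1)-\frac{1-\gamma/2}{k},\qquad b(\theta)=1-\frac1\omega.$$

A symmetric matrix $M$ is *clean* if $0\preceq M\preceq\kappa I$, its diagonal entries are within $\tau$ of $\{1,\theta\}$, and its other entries are within $\tau$ of $\mathcal T$. Write $\bar M$ for the matrix rounded to these sets, and put

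$$\operatorname{sc}(M)=\sum_ib(\bar M_{ii})+\sum_{i\ne j}\rho(\bar M_{ij}).$$

The intended configuration represents a point of $\Omega$ by $k$ equal unit vectors, and a chart by one short vector. The bound $M\preceq\kappa I$ leaves room for the short vectors but not for another unit vector.

**Lemma 4.** *If $\mathcal M$ halts, there is a clean $M$ of some order $n_0\ge1$ with $M=\bar M$ and $\operatorname{sc}(M)=\gamma n_0/(2k+2)$. Otherwise $\operatorname{sc}(M)\le0$ for every clean $M$.*

*Proof.* Suppose that $\mathcal M$ halts, and take the atlas of Lemma 2. In $\mathbb R^\Omega$, take $k$ copies of each basis vector $\mathbf e_x$. For each chart $c$, of type $a$, take the vector $\mathbf v_c=\sqrt\theta\sum_l\beta_{a,l}\mathbf e_{c(l)}$. Let $M$ be the Gram matrix of these $n_0=(k+1)|\Omega|$ vectors. Its entries lie in the required sets.

By Cauchy–Schwarz, $\sum_c\langle\mathbf v_c,\mathbf y\rangle^2\le\theta\ell\|\mathbf y\|^2$ for all $\mathbf y$, so $M\preceq(k+1/8)I$. Each point contributes $kb(1)+k(k-1)A=-(1-\gamma/2)$ to the score. Each chart contributes $b(\theta)+1/\omega=1$. The total is $\gamma|\Omega|/2$.

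Now suppose that $\mathcal M$ does not halt. Let $M$ be clean, and write $M_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$. Call $i$ *long* if $\bar M_{ii}=1$ and *short* otherwise.

*Step 1: classes.* If $\bar M_{ij}=1$, both indices are long by Cauchy–Schwarz, and $\|\mathbf v_i-\mathbf v_j\|\le2\sqrt\tau$. For any other index $h$ we then have $|M_{ih}-M_{jh}|\le3\sqrt\tau$. Since $3\sqrt\tau+2\tau<\zeta$, it follows that $\bar M_{ih}=\bar M_{jh}$. The relation $\bar M_{ij}=1$ therefore partitions the long indices into classes with identical rounded rows.

Testing $M\preceq\kappa I$ on the indicator of a class of size $k'$ gives $k'(1-\tau)\le\kappa$, so $k'\le k$. Call a class *full* if $k'=k$.

*Step 2: only full classes matter.* Let $i$ belong to a class that is not full. Its diagonal score and its rewards within the class total $b(1)+(k'-1)A\le-A$. A nonzero rounded entry is at most twice the entry, and $\sum_jM_{ij}^2\le\kappa M_{ii}\le4k$. The other rewards in row $i$ and column $i$ therefore total at most

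$$2\sum_j\frac{4M_{ij}^2}{2k\omega\theta}\le\frac{16}{\omega\theta}=A.$$

Deleting all such classes does not decrease the score, and we do so.

Let $\Omega$ be the set of full classes. Let $t$ be the rounded entry between two of them. Testing on the indicator of their union gives $k(1-\tau)+k(t-\tau)\le\kappa$. Hence $t\le1/k<\zeta$, and so $t=0$. Choose one vector $\mathbf e_x$ from each class $x$. The Gram matrix of these vectors is entrywise within $\tau$ of the identity.

*Step 3: short indices give charts.* Fix a short index $i$. Consider the classes $x$ whose rounded entry with $i$ has the form $\sqrt\theta\,\beta_x$ for a weight $\beta_x$. Choose any $j\le2\ell+1$ of them, and put $\Sigma=\sum\beta_x^2$ and $\mathbf w=\sqrt\theta\sum\beta_x\mathbf e_x$. Expanding the square gives

$$0\le\|\mathbf v_i-\mathbf w\|^2\le\theta(1-\Sigma)+(j+1)^2\tau. \tag{5}$$

By (4), $\Sigma<1+\omega$, and hence $\Sigma\le1$. Any $2\ell+1$ weights have $\Sigma>1$, so there are at most $2\ell$ such classes. We now let $\Sigma$ and $\mathbf w=\mathbf w_i$ refer to all of them.

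Rounded entries between two short indices are below $2\theta$ and earn no reward. The contribution of $i$ to the score is thus

$$b(\theta)+\Sigma/\omega=1-(1-\Sigma)/\omega.$$

This is at most $0$ unless $\Sigma=1$, in which case it is $1$. In that case (W2) assigns to $i$ a type and an injection of its blocks into $\Omega$, which is a chart. Also $\|\mathbf v_i-\mathbf w_i\|\le(\ell+1)\sqrt\tau$ by (5).

*Step 4: the charts form an atlas.* Suppose two short indices $i\ne i'$ give charts with overlap $o$. The vectors $\mathbf v_i,\mathbf v_{i'},\mathbf w_i,\mathbf w_{i'}$ have norm at most $1$, so

$$|\bar M_{ii'}-\theta f(o)|\le\tau+2(\ell+1)\sqrt\tau+\ell^2\tau<\zeta.$$

Hence $\theta f(o)=\bar M_{ii'}\in\mathcal T$. This number is at most $\theta$, so it equals $\theta f(o')$ for a legal $o'$. By (W1), $o$ is legal.

By Lemma 2, at most $(1-\gamma)|\Omega|$ short indices contribute $1$. Each class contributes $-(1-\gamma/2)$, so the score is at most $0$. ∎

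### C. Choice of the Polynomial

We now choose $V$ so that $\mathcal E_V$ reproduces the score and penalizes matrices that are not clean. Put

$$q=1/\kappa,\qquad\Theta=8A\kappa^2,\qquad\eta=\frac{\gamma}{10(k+1)}.$$

For polynomials $V_1,V_2$ and a real $\mu$, write $V=V_1+V_2$ and

$$R(x)=qx\,V_1(-qx),\qquad U(d)=(1-d)V(d)-\mu d.$$

For a symmetric $P$ and $M=(I-P)/q$, equation (2) becomes

$$\mathcal E_V(P)-\mu\operatorname{tr}P=\sum_iU(P_{ii})+\sum_{i\ne j}R(M_{ij})-\sum_{i\ne j}P_{ij}V_2(P_{ij}). \tag{6}$$

**Lemma 5.** *From the test and $\delta$ one can compute algebraic parameters $\theta,k,\kappa,\tau$ as in Section III-B with $1-q>\delta$, an algebraic $\mu>0$, and polynomials $V_1,V_2$ that are divisible by $t^2$ and have nonnegative algebraic coefficients, such that:*

- *(C1) For $t\in\mathcal T$, we have $R(t)=\rho(t)$, and $R(x)\le\rho(t)$ when $|x-t|\le\tau$. For all other real $x$, $R(x)\le-\Theta$.*
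- *(C2) For $t\in\{1,\theta\}$, we have $U(1-qt)=b(t)$, and $U(d)\le b(t)+\eta d$ when $|(1-d)/q-t|\le\tau$. For all other $d\in[0,1]$, $U(d)\le-\Theta d$.*
- *(C3) $tV_2(t)\ge0$ for $|t|\le1$, and $tV_2(t)\le\eta t^2$ for $|t|\le q$.*

The proof is given in Appendix B.

**Theorem 4.** *Let $V,\mu,\eta$ be given by Lemma 5. If $\mathcal M$ halts, there is an orthogonal projection $P$ of some order $n$ with $\operatorname{tr}P=\delta n$ and $\mathcal E_V(P)\ge(\mu+3\eta)\operatorname{tr}P$. Otherwise every orthogonal projection satisfies $\mathcal E_V(P)\le(\mu+\eta)\operatorname{tr}P$.*

*Proof.* Suppose that $\mathcal M$ halts. Take $M$ from Lemma 4 and put $P_0=I-qM$. Then $0\preceq P_0\preceq I$ and $\operatorname{tr}P_0\ge(1-q)n_0>\delta n_0$.

The first two sums in (6) add up to $\operatorname{sc}(M)=5\eta n_0$. The off-diagonal entries of $P_0$ are at most $q$ in absolute value, so by (C3) the last sum is at most $\eta\operatorname{tr}P_0^2\le\eta\operatorname{tr}P_0$. Hence $\mathcal E_V(P_0)\ge(\mu+4\eta)\operatorname{tr}P_0$.

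Lemma 1 gives a projection $P$ with normalized trace above $\delta$ and $\mathcal E_V(P)\ge(\mu+3\eta)\operatorname{tr}P$. Both sides are additive over diagonal blocks and vanish on a zero block. A direct sum of copies of $P$ and a zero block, which is the zeroing procedure of [1], makes the normalized trace exactly $\delta$.

Now suppose that $\mathcal M$ does not halt, and let $P$ be any projection. Then $0\preceq M=(I-P)/q\preceq\kappa I$. By (C3) we may drop the last sum in (6).

Call $i$ *bad* if $M_{ii}$ is not within $\tau$ of $\{1,\theta\}$, or if some $M_{ij}$ with $j\ne i$ is not within $\tau$ of $\mathcal T$. The principal submatrix $M'$ on the other indices is clean.

Put $\tilde\rho(x)=\rho(t)$ if $x$ is within $\tau$ of some $t\in\mathcal T$, and $\tilde\rho(x)=0$ otherwise. Then $R(x)\le\tilde\rho(x)\le4Ax^2$. The positive off-diagonal terms in row $i$ and column $i$ therefore total at most

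$$8A\kappa^2\sum_{j\ne i}P_{ij}^2\le\Theta P_{ii}.$$

If $i$ is bad, there are two possibilities. Either $U(P_{ii})\le-\Theta P_{ii}$, or $U(P_{ii})\le\eta P_{ii}$ and row $i$ contains a term $R(M_{ij})\le-\Theta\le-\Theta P_{ii}$. In both cases a penalty in row $i$ cancels all positive off-diagonal terms that involve $i$. Thus (6) is at most $\operatorname{sc}(M')+\eta\operatorname{tr}P$, and $\operatorname{sc}(M')\le0$ by Lemma 4. ∎

### D. Proof of Theorem 1

Given $\mathcal M$, compute $V,\mu,\eta$ by Theorem 3 and Lemma 5. Choose a positive rational $\xi\le\min\{1,\xi_0,\sqrt{\mu\delta}\}$ so small that

$$g_+:=\big(\sqrt{(\mu+3\eta)\delta}-\xi\big)^2-\xi^2\;>\;g_-:=\big(\sqrt{(\mu+\eta)\delta}+\xi\big)^2.$$

Compute $p$ and $\epsilon$ by Theorem 2. The variance $\sigma^2$ of $p$ is a known rational.

If $\mathcal M$ halts, take as the rows of $\Phi$ an orthonormal basis of the range of the projection in Theorem 4. By (1) and Theorem 2, a 2-Lipschitz decoder has distortion at most $\sigma^2(1-\delta)-\epsilon^2g_+$.

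If $\mathcal M$ does not halt, every encoder with $m\le\delta n$ has $\operatorname{tr}P\le\delta n$. By (1), (3) and Theorem 4, its distortion is at least $\sigma^2(1-\delta)-\epsilon^2g_-$.

Output two rationals $D_-<D_+$ between these numbers. ∎

## IV. Consequences for Sensing Matrix Design

### A. Formulas, Lower Bounds and Block Length

**Corollary 1.** *Fix a rational $\delta\in(0,1)$, and let $p$ range over rational mixtures.*

1. *No algorithm, given $p$ and a rational $\varepsilon>0$, computes $D_p(\delta)$ to within $\varepsilon$.*
2. *No computable function $n(p,\varepsilon)$ satisfies $\min_{n\le n(p,\varepsilon)}D_{p,n}(\delta)\le D_p(\delta)+\varepsilon$ for all $p$ and $\varepsilon$.*
3. *Suppose an algorithm, given $p$, lists rational lower bounds on $D_p(\delta)$. Then for some $p$ the supremum of the list is strictly below $D_p(\delta)$.*

*Proof.* Accuracy $(D_+-D_-)/3$ in Theorem 1 would decide the halting problem. This proves the first claim.

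For the others, note that $D_{p,n}(\delta)$ is computable from $p$ and $n$. Indeed, write $\mathbf x=\mathbf m+s\mathbf z$, where $\mathbf m$ takes finitely many values and $\mathbf z$ is standard Gaussian. For $\Phi$ with orthonormal rows, the least total squared error is

$$s^2(n-m)+\mathbb E\big\|Q\big(\mathbf m-\mathbb E[\mathbf m\mid\Phi\mathbf x]\big)\big\|^2.$$

This is a finite sum of Gaussian integrals of explicit bounded smooth functions. It is therefore a computable function of $\Phi$ on a computably compact set, and its minimum is computable.

A computable block length would now contradict the first claim. So would lower bounds that always converge to $D_p(\delta)$, since we could run them alongside the upper bounds $D_{p,n}(\delta)$ until the two are within $\varepsilon$. ∎

The first claim excludes any single-letter characterization that optimizes a computable function over a computably compact set. The third applies to every effective hierarchy of refinements of the lower bounds in [1].

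### B. Measurement Noise

The result does not depend on exact measurements. Let $D_p(\delta,\varsigma)$ be the infimum of the distortion when the decoder receives $\Phi\mathbf x$ plus white Gaussian noise of variance $\varsigma^2$, under the constraints $m\le\delta n$ and $\|\Phi\|_F^2\le m$. This is the optimal linear encoding problem of [5], except that we do not normalize the source.

**Corollary 2.** *Fix a rational $\delta\in(0,1)$. No algorithm, given a rational mixture $p$ and positive rationals $\varsigma$ and $\varepsilon$, computes $D_p(\delta,\varsigma)$ to within $\varepsilon$.*

*Proof.* Noise cannot reduce the least distortion, so the second case of Theorem 1 persists. In the first case the encoder meets the power constraint and the decoder is 2-Lipschitz. Noise therefore raises the root mean squared error by at most $2\varsigma$. The two cases remain separated for a small enough $\varsigma$, which can be computed from $D_-$ and $D_+$. ∎

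## V. Conclusion

For i.i.d. finite Gaussian mixtures, the best distortion attainable by linear measurements cannot be computed from the source. The SD function thus admits no general effective characterization of the kind available for the rate distortion function or for Gaussian sensing matrices. The reason is that the best matrix for a scalar source can be forced to contain an optimal solution of an arbitrary subgroup test.

Three questions remain open. Our sources are asymmetric, and the proof needs this. For a symmetric source the expansion has an odd $V$, so the off-diagonal terms of (2) are never positive, and exact formulas may still exist. The gap $D_+-D_-$ shrinks with the instance, so approximation to a fixed accuracy is not ruled out. Finally, we have not exhibited a single source whose SD function takes a noncomputable value.

## Appendix A: Proof of Theorem 2

Let $\mathbf z$ be standard Gaussian in $\mathbb R^n$, and let $\phi$ be the scalar standard Gaussian density. Scalar functions act on vectors coordinatewise. For a fixed projection $P$ and a random vector $\mathbf y$, put

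$$[\mathbf y]=\big(n^{-1}\mathbb E\|Q(\mathbf y-\mathbb E\mathbf y)\|^2\big)^{1/2}.$$

This is a seminorm, bounded by $(n^{-1}\mathbb E\|\mathbf y\|^2)^{1/2}$. Define $H_g(P)=\big[\mathbb E[g(\mathbf z)\mid P\mathbf z]\big]^2$.

*Step 1: a dimension-free comparison.* Let $p$ be a rational mixture and let $g$ be $L$-Lipschitz. We claim that

$$\big|\sqrt{G_p(P)}-\sqrt{H_g(P)}\big|\le\|r_p-g\|_{L^2(p)}+2L\sqrt{J_p}. \tag{7}$$

The gradient of the log-density of $\mathbf x$ is $r_p(\mathbf x)-\mathbf x$. Integration by parts on each translate of $\ker P$ gives

$$Q\,\mathbb E[\mathbf x\mid P\mathbf x]=Q\,\mathbb E[r_p(\mathbf x)\mid P\mathbf x]. \tag{8}$$

Hence $\sqrt{G_p(P)}$ is within $\|r_p-g\|_{L^2(p)}$ of $[u(P\mathbf x)]$, where $u(\mathbf y)=\mathbb E[g(\mathbf x)\mid P\mathbf x=\mathbf y]$.

Put $u_0(\mathbf y)=\mathbb E\,g(\mathbf y+Q\mathbf z)$. This map is $L$-Lipschitz, and $H_g(P)=[u_0(P\mathbf z)]^2$.

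Talagrand's inequality [17] and the logarithmic Sobolev inequality [18] together state that, in any dimension,

$$W_2(\nu,\nu_0)^2\le\int\Big\|\nabla\log\frac{d\nu}{d\nu_0}\Big\|^2d\nu,$$

where $\nu_0$ is the standard Gaussian measure and $W_2$ is the quadratic Wasserstein distance. Apply this on $\ker P$ to the law of $Q\mathbf x$ given $P\mathbf x$. The gradient in question is $Qr_p(\mathbf x)$, so

$$\mathbb E\|u(P\mathbf x)-u_0(P\mathbf x)\|^2\le L^2nJ_p.$$

Applied on $\mathbb R^n$, the same inequality couples $\mathbf x$ and $\mathbf z$ so that $\mathbb E\|\mathbf x-\mathbf z\|^2\le nJ_p$. Then $\mathbb E\|u_0(P\mathbf x)-u_0(P\mathbf z)\|^2\le L^2nJ_p$. The triangle inequality proves (7).

The decoder

$$\Delta(\mathbf y)=\mathbf y+Q\big(\mathbb E\mathbf x+u_0(\mathbf y)-\mathbb Eu_0(P\mathbf x)\big)$$

is $(1+L)$-Lipschitz. By (8) and orthogonality, its distortion exceeds (1) by $\big[\mathbb E[r_p(\mathbf x)\mid P\mathbf x]-u_0(P\mathbf x)\big]^2$. This is at most the square of the right side of (7).

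*Step 2: the Gaussian functional.* Write $V(t)=\sum_{j\ge1}v_jt^j$, and let $g=\sum_j\sqrt{v_j}\,h_j$, where $h_j$ are the orthonormal Hermite polynomials. Then $g$ has Gaussian mean zero.

Let $\mathbf z'$ be a conditionally independent copy of $\mathbf z$ given $P\mathbf z$. The variables $z_i$ and $z'_j$ are jointly Gaussian with correlation $P_{ij}$, so Mehler's formula gives $\mathbb E\,g(z_i)g(z_j')=V(P_{ij})$. Therefore

$$nH_g(P)=\sum_{i,j}Q_{ij}\,\mathbb E\,g(z_i)g(z'_j)=\mathcal E_V(P).$$

*Step 3: the source.* Let $g_T$ equal $g$ on $[-T,T]$, extended continuously by constants. Find an integer $T$ with $\|g-g_T\|_{L^2(\phi)}<\xi/2$. Then $|\sqrt{H_g}-\sqrt{H_{g_T}}|\le\xi/2$ for every $P$.

Let the integer $L\ge1$ bound both $|g_T|$ and the Lipschitz constant of $g_T$, and put $\epsilon=\xi/(10L^2)$. Suppose a rational mixture satisfies

$$\|r_p-\epsilon g_T\|_{L^2(p)}<\epsilon^2. \tag{9}$$

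Then $\sqrt{J_p}\le2\epsilon L\le\xi$. For the function $\epsilon g_T$, whose Lipschitz constant is at most $\epsilon L\le1$, the right side of (7) is at most $5L^2\epsilon^2=\epsilon\xi/2$. All claims of Theorem 2 follow.

The left side of (9) is computable from $p$, since the integrand is explicit and has explicit Gaussian tails. A search therefore finds a suitable mixture, provided one exists.

To show existence, put $\psi(x)=x-\epsilon g_T(x)$. The square of the left side of (9) equals

$$\int\frac{(p')^2}{p}-2\int\psi'p+\int\psi^2p. \tag{10}$$

This vanishes for the density $p_*\propto\exp(-\int_0^x\psi)$.

Let $\phi_s$ be the density of $\mathcal N(0,s^2)$. Convolution with $\phi_s$ does not increase the first term of (10). The other two terms converge as $s\to0$, because $\psi'$ is bounded and $\psi^2$ grows quadratically. So (10) is below $\epsilon^4$ at $p_**\phi_s$ for some rational $s>0$.

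Now take finitely supported measures $\nu_j$ with rational atoms and masses that converge to $p_*$ in $W_2$, and put $p_j=\nu_j*\phi_s$. The functions $p_j$ and $p_j'$ converge pointwise, and the last two terms of (10) converge. By Cauchy–Schwarz,

$$(p_j')^2/p_j\le\nu_j*\big((\phi_s')^2/\phi_s\big).$$

The right side converges pointwise, and both it and its limit have integral $s^{-2}$. The generalized dominated convergence theorem gives convergence of the first term of (10). Hence $p_j$ satisfies (9) for large $j$. ∎

## Appendix B: Proof of Lemma 5

Once $k$ and the degrees of $V_1,V_2$ are fixed, the requirements form a first-order statement about finitely many real numbers. Such a statement is decidable, and if it has a solution then an algebraic solution can be computed [20]. We can search over $k$ and the degrees, so it suffices to prove that a real solution exists.

*Step 1: a polynomial with two peaks.* Let $\Gamma(z)=(1-z)(z+cz^N)$. Choose $c_0$ so that the maximum of $c_0(1-z)z^N$ on $[0,1]$ is $1/2$. Then $c_0=O(N)$. As $N\to\infty$, $\Gamma$ tends to $z(1-z)$ uniformly on compact subsets of $[0,1)$, uniformly in $c\in[0,c_0]$.

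At $c=0$, the maximum of $\Gamma$ on $[0,3/4]$ exceeds its maximum on $[3/4,1]$. At $c=c_0$ and for large $N$, the order is reversed. So for some $c>0$ the two maxima have a common value $\Gamma^*\ge1/4$.

The maximizers in the two intervals tend to $1/2$ and to $1$ respectively. The derivative $\Gamma'$ has four terms, so it has at most three positive zeros by Descartes' rule. There are therefore exactly two maximizers $z_1<z_2$ in $[0,1]$.

Put $u_j=-\log z_j$, and note that $2/\log2\approx2.885$. Fix $N$ so large that

$$\frac{u_2}{u_1}<\frac1{8\ell},\qquad 2.8<\frac2{u_1}<2.95,\qquad z_1(1-z_1)\ne z_2(1-z_2).$$

*Step 2: the parameters.* For an even integer $K$, put

$$d_j=z_j^{1/K},\qquad q=1-d_1,\qquad\theta=\frac{1-d_2}{q},\qquad\kappa=\frac1q,\qquad k=\lfloor\kappa\rfloor,\qquad\tau=\frac1{8k}.$$

As $K\to\infty$, we have $\theta\to u_2/u_1$ and $\kappa=K/u_1+1/2+o(1)$. Increasing a large $K$ by $2$ changes $\kappa$, modulo $1$, by an amount between $-0.2$ and $-0.05$. So the fractional part of $\kappa$ lies in $[1/4,3/4]$ for infinitely many even $K$, and we let $K\to\infty$ along these values.

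The gap $\zeta$ stays bounded below, and $A$ stays bounded. Hence (4) and $1-q>\delta$ hold for large $K$. In what follows, implied constants may depend on the test and on $N$, but not on $K$.

*Step 3: the polynomial $V_1$.* Let

$$\Pi(x)=x^4\prod_{t\in\mathcal T\setminus\{0\}}(x-t)^2.$$

Let $Y$ be the Hermite interpolant of degree below $\deg\Pi$ that is divisible by $x^4$ and satisfies $Y(t)=\rho(t)$ and $Y'(t)=0$ for $t\in\mathcal T\setminus\{0\}$.

The nodes are bounded, uniformly separated and fixed in number, and the values $\rho(t)$ are bounded. So $Y$ has bounded coefficients. Moreover, if $t(x)$ is a point of $\mathcal T$ nearest to $x$, there is a constant $C$ with

$$|Y(x)-\rho(t(x))|\le C\,\Pi(x)\quad\text{for all real }x.$$

Put $R=Y-\Lambda_1\Pi$. Then $R(x)\le\rho(t(x))-(\Lambda_1-C)\Pi(x)$. At distance more than $\tau$ from $\mathcal T$, $\Pi$ is at least a constant times $\tau^4$. Thus (C1) holds for a suitable $\Lambda_1=K^{O(1)}$.

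The polynomial $V_1$ is determined by

$$tV_1(t)=\Lambda_1\Pi(-t/q)-Y(-t/q).$$

All nonzero nodes are positive, so the coefficients of $\Pi(-x)$ in degrees $4,\dots,\deg\Pi$ are positive and bounded below. For large $\Lambda_1$ the coefficients of $V_1$ are therefore nonnegative. Also $V_1$ is divisible by $t^3$, has bounded degree, and has coefficients of size $K^{O(1)}$.

*Step 4: the polynomial $V_2$.* Put

$$V_2(t)=t\,(1+t+\dots+t^{K-1})\big(\Lambda_2t^K+(\Lambda_2c+\alpha)t^{NK}\big),\qquad\mu=\Lambda_2\Gamma^*+\mu_0.$$

Then

$$U(d)=d\,\big[\Lambda_2\big(\Gamma(d^K)-\Gamma^*\big)+E(d)\big],$$

where

$$E(d)=\frac{(1-d)V_1(d)}{d}+\alpha(1-d^K)d^{NK}-\mu_0.$$

Write $b_1=b(1)$ and $b_2=b(\theta)$. Choose $\alpha$ and $\mu_0$ so that $d_jE(d_j)=b_j$ for $j=1,2$. Up to sign, the determinant of this linear system is $(1-z_2)z_2^N-(1-z_1)z_1^N$. It does not depend on $K$. It is nonzero because $\Gamma(z_1)=\Gamma(z_2)$ while $z_1(1-z_1)\ne z_2(1-z_2)$.

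Hence $\alpha$, $\mu_0$ and the maxima of $|E|$ and $|E'|$ on $[0,1]$ are all of size $K^{O(1)}$, and none of them depends on $\Lambda_2$. We have $U(d_j)=b_j$.

Choose $\tau'\le q\tau$, with $1/\tau'=K^{O(1)}$, such that $dE(d)\le b_j+\eta d$ whenever $|d-d_j|\le\tau'$. Since $\Gamma\le\Gamma^*$, the same bound holds for $U(d)$ at these points.

For every other $d\in[0,1]$ and $j=1,2$, we have

$$|d^K-z_j|\ge d_j^{K-1}|d-d_j|\ge z_1\tau'.$$

The fixed polynomial $\Gamma^*-\Gamma$ is nonnegative on $[0,1]$ and vanishes there only at $z_1$ and $z_2$, to finite order. So $\Gamma^*-\Gamma(d^K)\ge K^{-O(1)}$ for these $d$. We can therefore choose $\Lambda_2=K^{O(1)}$ such that $\Lambda_2c\ge|\alpha|$, $\mu>0$, and

$$U(d)\le-\big(\Theta+2|b_1|+2|b_2|\big)\,d$$

for all such $d$. The two windows in (C2) lie in $[1/2,1]$, where this bound is at most $\min(b_1,b_2)$. This proves (C2).

Finally, $V_2$ has nonnegative coefficients. Since $K$ is even, $tV_2(t)\ge0$ on $[-1,1]$. For $|t|\le q$ we have $tV_2(t)\le K^{O(1)}q^Kt^2$, which is at most $\eta t^2$ for large $K$. This proves (C3). ∎

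## References

[1] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," arXiv:1303.5492, 2013.

[2] M. E. Davies and C. Guo, "Sample-distortion functions for compressed sensing," in *Proc. 49th Allerton Conf.*, 2011.

[3] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] H. S. Chang, Y. Weiss, and W. T. Freeman, "Informative sensing," arXiv:0901.4275, 2009.

[7] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

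[8] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[9] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] "The uncomputability of quantum capacity," preprint, arXiv:2612.19998.

[12] "The uncomputability of Gaussian network capacity," preprint, arXiv:2612.51166.

[13] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110, 2024.

[14] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173, 2025.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP* = RE," arXiv:2001.04383, 2020.

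[16] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
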